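# Instance-wise iteration-complexity of the inexact proximal generalized ADMM: a nonlinear frequency test

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how many iterations the inexact proximal generalized alternating direction method of multipliers (ADMM) of Adona, Gonçalves and Melo needs on one given convex problem. We count the iterations needed to come within distance $\rho$ of the primal-dual solution set, in the worst case over the starting points in a ball. Error bounds locate this number only between a condition measure and its square. We show that it is determined by a quantity that tests the Lagrangian system on ellipses instead of points. The upper and lower bounds agree up to a logarithm, a factor polynomial in the dimension $\nu$, a constant rescaling of the ball and an $\mathcal O(\sqrt\nu)$ rescaling of $\rho$. We assume only that a primal-dual solution exists and that the quadratic part of the second subproblem is positive definite.

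The result holds more generally for relative-error proximal extragradient iterations with a fixed metric, applied to any solvable finite-dimensional monotone inclusion. In that generality, the logarithm and the $\sqrt\nu$ rescaling are unavoidable. For semialgebraic convex problems and maximal monotone inclusions, the count is either $\mathcal O(\log(1/\rho))$ or, on large balls, of exact order $\rho^{-\kappa}$ with $\kappa$ rational. A monotone inclusion in $\mathbb R^4$ shows that $\kappa$ can lie strictly between the two exponents given by error bounds.

2020 Mathematics Subject Classification: 47H05, 47J25, 65K10, 90C25, 90C60.

Key words: generalized alternating direction method of multipliers, relative error criterion, instance-wise iteration-complexity, error bound, resolvent criterion.

## 1 Introduction

The alternating direction method of multipliers (ADMM) [13, 15] is a standard tool for the problem

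$$\min\{f(x)+g(y): Ax+By=b\},\tag{1}$$

where $f$ and $g$ are proper closed convex functions on $\mathbb R^n$ and $\mathbb R^p$, $A\in\mathbb R^{m\times n}$, $B\in\mathbb R^{m\times p}$ and $b\in\mathbb R^m$. It seeks a solution of the Lagrangian system

$$0\in T(x,y,\gamma):=\big(\partial f(x)-A^*\gamma,\ \partial g(y)-B^*\gamma,\ Ax+By-b\big),\tag{2}$$

whose solution set we denote by $\Omega^*$. The generalized ADMM ($\mathcal G$-ADMM) of Eckstein and Bertsekas [12] adds a relaxation parameter $\alpha\in(0,2)$. Adona, Gonçalves and Melo [1] proposed a proximal version whose first subproblem only has to pass a relative error test. They proved pointwise and ergodic iteration-complexity bounds of orders $1/\rho^2$ and $1/\rho$.

Such bounds do not distinguish easy problems from hard ones. In the experiments of [1], the number of outer iterations ranges from 63 to 1953. It depends strongly on the data and on $\alpha$, and very little on the errors. This raises the question of which property of a given problem decides the number of iterations.

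Let $N(\rho,R)$ be the number of iterations needed to come within distance $\rho$ of $\Omega^*$ from every point of a ball of radius $R$ around a solution. The usual way to estimate it is an error bound. Let $E$ be the largest ratio of distance to residual among the points of the ball at distance at least $\rho$ from $\Omega^*$. Up to constants and a logarithm, the standard arguments give

$$E\ \lesssim\ N\ \lesssim\ E^2.\tag{3}$$

The examples in Section 3 show that neither side is correct in general.

This paper closes the gap in (3). We test $T$ on curves $\zeta(t)=c_0+\operatorname{Re}(c\,e^{i\omega t})$, and call such an ellipse $\delta$-slow if it moves slowly and satisfies a Minty-type inequality with defect $\delta$ (Definition 2.3). Let $\Theta(\rho,R)$ be the supremum of $1/\delta$ over the $\delta$-slow ellipses in the ball that reach distance $\rho$ from $\Omega^*$. This is an optimization problem in finitely many variables, and it does not involve the iterates. We prove that, for $0<\rho\le R$,

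$$\frac1C\,\Theta\Big(C\rho,\frac RC\Big)-1\ \le\ N(\rho,R)\ \le\ C\nu^{3/2}\Big[\sqrt\nu+\Theta\Big(\frac{\rho}{C\sqrt\nu},CR\Big)\Big]\log\frac{2R}{\rho}.\tag{4}$$

Here $\nu\le n+p+m$, and $C$ does not depend on $f,g,A,b,\rho$ or $R$. We assume that $\Omega^*\ne\emptyset$ and that the quadratic part of the second subproblem is positive definite. The lower bound holds however the admissible errors are chosen.

The proof uses only monotonicity and the relative error condition. It therefore also covers the proximal point method and the iteration of any averaged nonexpansive map of a Euclidean space with a fixed point. We give three applications.

- On a family of quadratic programs, changing $\alpha$ moves the method of [1] from one end of (3) to the other.
- On semialgebraic problems, $N$ is either $\mathcal O(\log(1/\rho))$ or, for large $R$, of exact order $\rho^{-\kappa}$ with $\kappa$ rational.
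- For a semialgebraic maximal monotone operator on $\mathbb R^4$, the bounds in (3) are $\rho^{-1/4}$ and $\rho^{-1/2}$, while the true order is $\rho^{-1/3}$.

**Previous related works.** The relative error condition comes from the hybrid proximal extragradient (HPE) method of Solodov and Svaiter [24]. Its complexity was studied in [20], and degenerate metrics were considered in [2]. The lower bounds in [9, 16] are sharp over classes of problems, and their hard instances change with the number of iterations.

For a fixed problem, Borwein, Li and Tam [5] obtained the upper bound in (3) for averaged maps under Hölder regularity. Luke, Teboulle and Thao [19] showed that a linear error bound is necessary and sufficient for linear decrease of the distance. Their two estimates differ by the square in (3). A quadratic dependence on the condition measure also appears in the recent analysis of the ADMM in [11]. Faster rates are known under growth conditions; see, for example, [17].

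For linear operators on Hilbert spaces, decay rates are characterized by resolvent estimates, through the theorems of Gearhart and Prüss [14, 21] and of Borichev and Tomilov [4]; see [23] for discrete time. The estimate (4) is a nonlinear, finite-dimensional counterpart of these results. Its closest qualitative precursor is the theorem of Dafermos and Slemrod [10] that a contraction semigroup acts isometrically on its limit sets. Our proof borrows the near stationarity of inner products from nonlinear ergodic theory [7], the idea of Wiener's lemma on atoms of measures [18], and the transportation formula of [8]. We know of no earlier characterization such as (4) for general nonlinear monotone operators.

**Organization of the paper.** Section 2 states the method, defines $\Theta$ and proves the two-sided bounds. Section 3 treats linear operators, semialgebraic problems and the dependence on the dimension. Section 4 concludes. The appendices prove the two propositions used in Section 2.

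## 2 Instance-wise complexity of the inexact proximal $\mathcal G$-ADMM

We first recall the method of [1]. Throughout, $\|\cdot\|$ is the Euclidean norm and $\|y\|_H^2=\langle Hy,y\rangle$.

---

**Algorithm 1** (Inexact proximal $\mathcal G$-ADMM [1])

**Input:** $(x_0,y_0,\gamma_0)$, $\beta>0$, $\tau_1,\tau_2\in[0,1)$, $\alpha\in(0,2-\tau_1)$ and a symmetric matrix $H\succeq0$.

**for** $k=1,2,\dots$ **do**

1. Find $(\tilde x_k,v_k)$ such that, with $r_k=A\tilde x_k+By_{k-1}-b$ and $\tilde\gamma_k=\gamma_{k-1}-\beta r_k$,
$$v_k\in\partial f(\tilde x_k)-A^*\tilde\gamma_k,\qquad \|\tilde x_k-x_{k-1}+\beta v_k\|^2\le\tau_1\beta^2\|r_k\|^2+\tau_2\|\tilde x_k-x_{k-1}\|^2.\tag{5}$$
2. Let $y_k$ minimize
$$g(y)-\langle\gamma_{k-1},By\rangle+\tfrac\beta2\|\alpha r_k+B(y-y_{k-1})\|^2+\tfrac12\|y-y_{k-1}\|_H^2.$$
3. Update
$$x_k=x_{k-1}-\beta v_k,\qquad \gamma_k=\gamma_{k-1}-\beta[\alpha r_k+B(y_k-y_{k-1})].\tag{6}$$

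---

We study this method under the following assumption.

**Assumption 1.** The set $\Omega^*$ is nonempty, and $H+B^*B$ is positive definite.

The second condition makes $y_k$ well defined. It holds for every $H\succeq0$ when $B=I$, as in the experiments of [1]. Step 1 can always be carried out, since the exact proximal step makes the left side of the inequality in (5) zero.

We associate with the method the symmetric positive semidefinite matrix $M$ given by

$$\langle Mz,z\rangle=\frac1\beta\|x\|^2+\|y\|_H^2+\frac1{\alpha\beta}\|\gamma+\beta By\|^2,\qquad z=(x,y,\gamma).\tag{7}$$

Most of the analysis applies in a more general setting. Let $T$ be any monotone operator on a Euclidean space with $\Omega^*:=T^{-1}(0)\neq\emptyset$, and let $M\succeq0$ be symmetric of rank $\nu\ge1$. Fix $z^\circ\in\Omega^*$ and write

$$|z|=\langle Mz,z\rangle^{1/2},\qquad d_M(z)=\inf_{z^*\in\Omega^*}|z-z^*|,\qquad \mathbb B_R=\{z:|z-z^\circ|\le R\}.$$

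For complex vectors, $|c|^2=|\operatorname{Re}c|^2+|\operatorname{Im}c|^2$.

**Definition 2.1.** *Let $\sigma\in[0,1)$. A sequence $\{z_k\}_{k\ge0}$ is a run if there are points $\tilde z_k$ such that*

$$u_k:=M(z_{k-1}-z_k)\in T(\tilde z_k),\qquad |\tilde z_k-z_k|^2\le\sigma|\tilde z_k-z_{k-1}|^2\qquad\forall k\ge1.\tag{8}$$

This is the HPE condition with a fixed metric and without enlargements. For example, the proximal point method with relaxation $\lambda\in(0,2)$ produces runs with $M=I/\lambda$ and $\sigma=(1-\lambda)^2$. Every iteration of an averaged nonexpansive map has this form.

Put $s_k=|\tilde z_k-z_{k-1}|$, so that $|\tilde z_k-z_k|\le s_k$ and $|z_k-z_{k-1}|\le2s_k$. Any three vectors satisfy

$$|z_+|^2=|z_-|^2-2\langle M(z_--z_+),\tilde z\rangle+|\tilde z-z_+|^2-|\tilde z-z_-|^2.\tag{9}$$

Hence every run satisfies, for all $z^*\in\Omega^*$,

$$|z_k-z^*|^2+2\langle u_k,\tilde z_k-z^*\rangle+(1-\sigma)s_k^2\le|z_{k-1}-z^*|^2.\tag{10}$$

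The inner product is nonnegative. Thus $d_M(z_k)$ is nonincreasing, and a run that starts in $\mathbb B_R$ stays there.

The next proposition, proved in Appendix A, places Algorithm 1 in this setting. It uses the Douglas–Rachford variable $\gamma+\beta By$, in the spirit of [6, 12]. This avoids the correction terms $\eta_k$ of [1, Proposition 2.3].

**Proposition 2.2.** *Suppose that Assumption 1 holds. Let $T$ and $M$ be as in* (2) *and* (7)*, and let $\sigma=\max\{\tau_2,\,1-\alpha(2-\alpha-\tau_1)\}$. For a sequence generated by Algorithm 1, put*

$$\xi_k=(x_k,y_k,\gamma_k),\qquad z_k=\big(x_k,\ y_{k-1},\ \gamma_k+\beta B(y_k-y_{k-1})\big),\qquad \tilde z_k=(\tilde x_k,y_{k-1},\tilde\gamma_k).$$

*There is $C_0\geq1$, depending only on $\alpha$, $\beta$ and upper bounds for $\|B\|$, $\|H\|$ and $\|(H+B^*B)^{-1}\|$, such that:*

*a) $z_1,z_2,\dots$ is a run;*

*b) for every $z^*\in\Omega^*$,*
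$$\|\xi_k-z^*\|\le C_0|z_k-z^*|\quad(k\ge1),\qquad |z_{k+1}-z^*|\le C_0\|\xi_k-z^*\|\quad(k\ge0);$$

*c) for every point $z_0$ there is a starting point $\xi_0$ such that the first inequality in b) holds for $k=0$, and $z_0,z_1,\dots$ is a run for every sequence generated from $\xi_0$.*

We now define the quantity that governs the speed of runs. An *ellipse* is a curve $\zeta(t)=c_0+\operatorname{Re}(c\,e^{i\omega t})$, where $c_0$ is a real vector, $c$ is a complex vector and $\omega\in\mathbb R$. Points and segments are included. Its *size* is $d_M(\zeta(0))$.

**Definition 2.3.** *Let $\delta>0$. An ellipse $\zeta$ of size $d>0$ is $\delta$-slow if, for all $t\in\mathbb R$,*

$$|\dot\zeta(t)|^2\le\delta d^2,\tag{11}$$

$$\langle u+M\dot\zeta(t),\,z-\zeta(t)\rangle\ge-\delta\big(d^2+|z-\zeta(t)|^2\big)\qquad\text{whenever }u\in T(z).\tag{12}$$

*With the convention $\sup\emptyset=0$, set*

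$$\Theta(\rho,R)=\sup\{1/\delta:\ \mathbb B_R\text{ contains a }\delta\text{-slow ellipse of size at least }\rho\}.$$

The function $\Theta$ depends on $T$ and $M$ but not on $\sigma$. It is nonincreasing in $\rho$ and nondecreasing in $R$.

**Remark 2.4.** i) Suppose that $M(r(t)-\dot\zeta(t))\in T(\zeta(t))$ and $|r(t)|\le2\delta d$ for all $t$. By monotonicity, the left side of (12) is at least $-2\delta d\,|z-\zeta(t)|$, so (12) holds. Constant ellipses therefore give $E\le\Theta$, where

$$E(\rho,R)=\sup\{d_M(z)/|r|:\ Mr\in T(z),\ z\in\mathbb B_R,\ d_M(z)\ge\rho\}$$

is the error-bound modulus.

ii) If $T$ is maximal monotone and $M\succ0$, then $\Theta(\rho,R)\le16\max\{1,E(\rho/2,2R)^2\}$. Indeed, let $\delta\le1/16$, solve $M(\zeta(0)-z)\in T(z)$, and put $D=|z-\zeta(0)|$. By (11) and (12), $D^2\le\sqrt\delta\,dD+\delta d^2+\delta D^2$. Hence $D\le2\sqrt\delta\,d\le d/2$, and $d_M(z)/D\ge1/(4\sqrt\delta)$.

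The central step is to show that a run which makes little progress produces a slow ellipse. The proof is in Appendix B.

**Proposition 2.5.** *Let $\eta=1/(5000\nu)$ and let $L\ge1/\eta$ be an integer. Suppose that a run starts in $\mathbb B_R$ and satisfies*

$$d_M(z_{2L})^2>\big(1-(1-\sigma)\eta\big)\,d_M(z_0)^2.$$

*Then $\mathbb B_{3R}$ contains a $(2300\sqrt\nu/L)$-slow ellipse of size at least $d_M(z_0)/(34\sqrt\nu)$.*

We can now state the two main results. The first concerns arbitrary runs, and the second concerns Algorithm 1.

**Theorem 2.6.** *Let $T$ be a monotone operator on a Euclidean space with $\Omega^*\neq\emptyset$, let $M\succeq0$ be symmetric of rank $\nu\ge1$, and let $\sigma\in[0,1)$ and $0<\rho\le R$.*

*a) There is an absolute constant $C$ such that every run starting in $\mathbb B_R$ satisfies $d_M(z_k)\le\rho$ whenever*

$$k\ \ge\ \frac{C\nu^{3/2}}{1-\sigma}\sum_{j\ge0:\ 2^j\rho\le R}\Big[\sqrt\nu+\Theta\Big(\frac{2^j\rho}{34\sqrt\nu},3R\Big)\Big].\tag{13}$$

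*b) If $0<\theta<\Theta(3\rho,R)$, there is $z_0\in\mathbb B_R$ such that every run starting at $z_0$ satisfies $d_M(z_k)>\rho$ for all $k\le(1-\sigma)\theta/24$.*

*Proof.* a) Let $\Theta_j$ be the value of $\Theta$ in the $j$th term of (13). We may assume that these values are finite. Put

$$L_j=\lfloor5000\nu+2300\sqrt\nu\,\Theta_j\rfloor+1.$$

Every tail of the run is a run starting in $\mathbb B_R$. If $d_M(z_k)\ge2^j\rho$, then

$$d_M(z_{k+2L_j})^2\le\big(1-(1-\sigma)\eta\big)\,d_M(z_k)^2,$$

since otherwise Proposition 2.5 would give $\Theta_j\ge L_j/(2300\sqrt\nu)$. Hence the distance falls from at most $2^{j+1}\rho$ to at most $2^j\rho$ within $2L_j\lceil\ln4/((1-\sigma)\eta)\rceil$ steps. As $d_M(z_0)\le R$, summing over $j$ proves a).

b) Choose a $\delta$-slow ellipse in $\mathbb B_R$ with size $d\ge3\rho$ and $1/\delta>\theta$. Put $K=\lfloor(1-\sigma)/(24\delta)\rfloor$. Translate time so that $d_M(\zeta(K))=d$, and take $z_0=\zeta(0)$. The case $K=0$ is immediate, so assume that $\delta\le(1-\sigma)/24$.

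Given a run from $z_0$, let $z(t)$ be its piecewise linear interpolation, and put $\Delta(t)=z(t)-\zeta(t)$. On $(k-1,k)$ we have $M\dot z=-u_k$, and therefore

$$\frac{d}{dt}|\Delta|^2=-2\langle u_k+M\dot\zeta,\tilde z_k-\zeta\rangle+\frac{d}{dt}|z-\tilde z_k|^2-2\langle M\dot\zeta,z-\tilde z_k\rangle .$$

On the same interval,

$$|z(t)-\tilde z_k|\le s_k,\qquad |\tilde z_k-\zeta(t)|\le s_k+|\Delta(k-1)|+\sqrt\delta\,d.$$

Integrating and using (8), (11) and (12), we obtain

$$\begin{aligned}|\Delta(k)|^2-|\Delta(k-1)|^2\le{}&2\delta d^2+6\delta\big(s_k^2+|\Delta(k-1)|^2+\delta d^2\big)\\&-(1-\sigma)s_k^2+2\sqrt\delta\,d\,s_k.\end{aligned}$$

Since $6\delta\le(1-\sigma)/4$, the terms containing $s_k$ add up to at most $2\delta d^2/(1-\sigma)$. If $|\Delta(k-1)|\le d/2$, the whole right side is thus at most $6\delta d^2/(1-\sigma)$. By induction,

$$|\Delta(k)|^2\le\frac{6k\delta d^2}{1-\sigma}\le\frac{d^2}4\qquad(0\le k\le K).$$

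It follows that $d_M(z_K)\ge d/2>\rho$. Since $d_M(z_k)$ is nonincreasing, b) follows. □

For Algorithm 1, let $N(\rho,R)$ be the least integer $N\geq0$ such that every generated sequence with $\|\xi_0-z^\circ\|\le R$ satisfies $\operatorname{dist}(\xi_k,\Omega^*)\le\rho$ for all $k\ge N$. Here the distance is Euclidean.

**Theorem 2.7.** *Suppose that Assumption 1 holds, and define $\Theta$ by means of* (2) *and* (7)*. Then, for $0<\rho\le R$,*

$$\frac1C\,\Theta\Big(C\rho,\frac RC\Big)-1\ \le\ N(\rho,R)\ \le\ C\nu^{3/2}\sum_{j\ge0:\ 2^j\rho\le CR}\Big[\sqrt\nu+\Theta\Big(\frac{2^j\rho}{C\sqrt\nu},CR\Big)\Big].\tag{14}$$

*The constant $C$ depends only on $\alpha,\beta,\tau_1,\tau_2$ and upper bounds for $\|B\|$, $\|H\|$ and $\|(H+B^*B)^{-1}\|$. The lower bound remains valid if, for each starting point, the errors in* (5) *are chosen as favorably as possible. In particular,* (4) *holds.*

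*Proof.* By Proposition 2.2(a,b), the sequence $z_1,z_2,\dots$ is a run starting in $\mathbb B_{C_0R}$, and $\operatorname{dist}(\xi_k,\Omega^*)\le C_0d_M(z_k)$. Theorem 2.6(a), with tolerance $\rho/C_0$, gives the upper bound.

For the lower bound, let $0<\theta<\Theta(3C_0\rho,R/C_0)$; the existence of such a $\theta$ forces $3C_0\rho\le R/C_0$. Take $z_0\in\mathbb B_{R/C_0}$ from Theorem 2.6(b), with tolerance $C_0\rho$, and take $\xi_0$ from Proposition 2.2(c). Then $\|\xi_0-z^\circ\|\le R$. Every sequence generated from $\xi_0$ satisfies

$$\operatorname{dist}(\xi_k,\Omega^*)\ge d_M(z_{k+1})/C_0>\rho\qquad\text{whenever }k+1\le(1-\sigma)\theta/24.$$

Taking the supremum over $\theta$ proves the lower bound. Finally, (4) follows by bounding every term of the sum by the first one. □

**Remark 2.8.** i) The tolerances $\tau_1,\tau_2$ enter (14) only through $C$, whereas $\alpha$ also enters $\Theta$, through $M$.

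ii) No quantity depending only on $(T,M,\sigma)$ can close the logarithmic gap between the two parts of Theorem 2.6. Let $T$ be the normal cone operator of $\{0\}\subset\mathbb R$, with $M=1$ and $\sigma>0$. From any starting point, one run reaches the solution in a single step, while $z_k=\sigma^{k/2}z_0$ is also a run.

## 3 Applications and examples

The notation $\asymp$ means equality up to positive constant factors.

### 3.1 Linear operators and the relaxation parameter

For linear operators, $\Theta$ reduces to a resolvent quantity. Let $T$ be an invertible monotone matrix, and set

$$\vartheta(\omega)=\inf\{|r|:\ (i\omega M+T)z=Mr,\ |z|=1\},$$

where $z$ and $r$ are complex. If $M=I$, then $\vartheta(\omega)=1/\|(i\omega I+T)^{-1}\|$.

**Proposition 3.1.** *For such $T$, let $S=\sup_{\omega\in\mathbb R}(\omega^2+\vartheta(\omega))^{-1}$. Then $S\le\Theta(\rho,R)\le41S$ for $0<\rho\le R$.*

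*Proof.* Let $(i\omega M+T)z=Mr$ with $|z|=1$. Multiply $z$ and $r$ by a unit complex number that maximizes $|\operatorname{Re}z|$, so that $|\operatorname{Re}z|\ge1/\sqrt2$. Scale the ellipse $\operatorname{Re}(ze^{i\omega t})$ to have size $\rho$. It lies in $\mathbb B_R$, and it is $(\omega^2+|r|)$-slow by Remark 2.4(i). Thus $S\le\Theta$.

Conversely, let $\zeta=c_0+\operatorname{Re}(ce^{i\omega t})$ be $\delta$-slow of size $d$. We may take $\omega\neq0$, with $c=0$ if $\zeta$ is constant. Put $\lambda=33\delta$. For real $\omega'$, the matrix $(\lambda+i\omega')M+T$ is invertible: by monotonicity, a null vector satisfies $Mz=0$, and hence $Tz=0$. Solve

$$(\lambda M+T)c_0'=\lambda Mc_0,\qquad((\lambda+i\omega)M+T)c'=\lambda Mc.$$

Insert $z=c_0'+\operatorname{Re}(c'e^{i\omega t})$ and $u=Tz$ in (12), and average over a period. This gives

$$(\lambda-\delta)\big(|c_0'-c_0|^2+\tfrac12|c'-c|^2\big)\le\delta d^2,$$

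so both differences are at most $d/4$.

One of $|c_0|$ and $|c|$ is at least $d/2$. In the first case, $Tc_0'=\lambda M(c_0-c_0')$ gives $\vartheta(0)\le\lambda$. In the second, we get $\vartheta(\omega)\le\lambda$ in the same way, and averaging (11) gives $\omega^2\le8\delta$. In both cases $S\ge1/(41\delta)$. □

The experiments of [1] mostly favor $\alpha\approx1.9$, by a factor of about two. In general, the effect of $\alpha$ on Algorithm 1 is unbounded in both directions.

**Proposition 3.2.** *Fix $\alpha_0,\alpha\in(0,2-\tau_1)$ and put $\lambda=\alpha_0/(1+\alpha_0)$. Apply Algorithm 1, with $\beta=1$ and $H=0$, to*

$$\min\big\{\tfrac\varepsilon2(x_1-\lambda x_2)^2:\ x_1-y=0,\ \varepsilon(x_1+x_2)=0\big\},$$

*where subscripts denote coordinates. For every sufficiently small fixed $\rho$, as $\varepsilon\downarrow0$,*

$$E(\rho,1)\asymp\varepsilon^{-1},\qquad N(\rho,1)\asymp\begin{cases}\varepsilon^{-2},&\alpha=\alpha_0,\\ \varepsilon^{-1},&\alpha\ne\alpha_0.\end{cases}$$

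*Proof.* Put $h=1/\alpha$ and $\chi=x_1-\lambda x_2$. For $z=(x_1,x_2,y,\gamma_1,\gamma_2)$,

$$\begin{aligned}Mz&=\big(x_1,\ x_2,\ h(y-\gamma_1),\ h(\gamma_1-y),\ h\gamma_2\big),\\ Tz&=\big(\varepsilon\chi-\gamma_1-\varepsilon\gamma_2,\ -\varepsilon\lambda\chi-\varepsilon\gamma_2,\ \gamma_1,\ x_1-y,\ \varepsilon(x_1+x_2)\big).\end{aligned}$$

Adding the third and fourth equations of $(i\omega M+T)z=Mr$ gives $y-\gamma_1=x_1$. Adding the first and third eliminates $\gamma_1$. For $z'=(x_1,x_2,\gamma_2)$, there remains the system $(i\omega D+\varepsilon T_0)z'=Dr'$, where

$$D=\operatorname{diag}(1+h,1,h),\qquad T_0=\begin{bmatrix}1&-\lambda&-1\\-\lambda&\lambda^2&-1\\1&1&0\end{bmatrix}.$$

Here $|z|=\|z'\|_D$, and the least $|r|$ that produces a given $r'$ is $\|r'\|_D$. Hence $\vartheta(\omega)=\varepsilon\vartheta_0(\omega/\varepsilon)$, where $\vartheta_0(\theta)$ is the least singular value of $i\theta I+D^{-1/2}T_0D^{-1/2}$.

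Suppose that $(i\theta D+T_0)z'=0$ with $\theta$ real. The real part of the inner product with $z'$ gives $\chi=0$. The system then reads

$$i\theta(1+h)\lambda x_2=\gamma_2=i\theta x_2,\qquad i\theta h\gamma_2+(1+\lambda)x_2=0.$$

It has a nonzero solution exactly when $(1+h)\lambda=1$ and $\theta^2=(1+\lambda)/h$. The first condition means $\alpha=\alpha_0$.

In particular $\vartheta_0(0)>0$, so $T$ is invertible and $E\asymp\varepsilon^{-1}$. Also, $\vartheta_0$ is continuous and tends to infinity with $|\theta|$. Therefore

$$S=\sup_\theta\big(\varepsilon^2\theta^2+\varepsilon\vartheta_0(\theta)\big)^{-1}$$

has order $\varepsilon^{-2}$ if $\alpha=\alpha_0$, and order $\varepsilon^{-1}$ otherwise. The constant in (14) does not depend on $\varepsilon$, so Proposition 3.1 completes the proof. □

### 3.2 Semialgebraic problems

Since $\Theta$ is defined by a formula in finitely many variables, quantifier elimination applies to it. This yields an exact exponent without any uniqueness or regularity assumption.

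**Theorem 3.3.** *Consider either*

*i) Algorithm 1, under Assumption 1, with $f$ and $g$ semialgebraic; or*

*ii) a method that produces runs, with a fixed $\sigma$, from every starting point, where $M\succ0$ and $T$ is maximal monotone, has a zero and has a semialgebraic graph.*

*In case ii), define $N(\rho,R)$ using the iterates $z_k$. There is a rational $\kappa\ge0$, depending only on $T$ and $M$, such that for every sufficiently large $R$, as $\rho\downarrow0$,*

$$N(\rho,R)\asymp\rho^{-\kappa}\ \text{ if }\kappa>0,\qquad N(\rho,R)=\mathcal O(\log(1/\rho))\ \text{ if }\kappa=0.$$

*If $T$ and $M$ are described with real algebraic coefficients, then $\kappa$ is computable.*

*Proof.* Bounds of the form (14) hold in both cases. We first check that $\Theta$ is finite. By (10), $\min_{k\le K}s_k\to0$ as $K\to\infty$, uniformly over starting points in a ball. The points $\tilde z_k$ stay in a compact set; in case i), this follows from Proposition 2.2(b) and $\|\tilde z_k-\xi_{k-1}\|\le Cs_k$. The graph of $T$ is closed, so on this compact set a sufficiently small residual forces a small distance to $\Omega^*$. Since $d_M(z_k)$ is nonincreasing, $N(\rho,R)$ is finite. By the lower bound in (14), so is $\Theta$.

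We use standard facts about semialgebraic sets [3]. In both cases the graph of $T$ is semialgebraic. In Definition 2.3 we may take $\omega>0$ and replace $e^{i\omega t}$ by a variable on the unit circle. By the Tarski–Seidenberg theorem, $\Theta$ is a semialgebraic function. Hence $P(\rho,R,1+\Theta(\rho,R))=0$ for some nonzero polynomial $P$.

For each $R$, the Puiseux expansion at $\rho=0$ gives $1+\Theta(\rho,R)\asymp\rho^{-\kappa(R)}$ with $\kappa(R)\ge0$. For large $R$, the polynomial $P(\cdot,R,\cdot)$ is nonzero. Two of its monomials must then have the same order as $\rho\downarrow0$. Thus $\kappa(R)$ belongs to a finite set of rationals determined by the degree of $P$. Being nondecreasing, $\kappa(R)$ equals a constant $\kappa$ for large $R$. This constant does not depend on $z^\circ$, since every ball lies in a larger ball with any other center.

The estimates for $N$ now follow from (14), where the sum is geometric if $\kappa>0$. Finally, quantifier elimination computes $P$. For each of the finitely many candidates, the statement that it equals $\kappa$ is a first-order sentence over the reals, and is therefore decidable. □

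For the scalar operator $T(w)=|w|^aw$, with $a>0$ rational, we have $E\asymp\rho^{-a}$. The proximal point method satisfies $|w_{k-1}|=|w_k|(1+|w_k|^a)$, so $\kappa=a$. The next example has the same error-bound exponent, but its $\kappa$ lies strictly between $a$ and $2a$.

**Theorem 3.4.** *For every rational $a\in(0,1/2)$, there is a semialgebraic maximal monotone operator on $\mathbb R^4$ such that, with $M=I$ and $R$ large,*

$$E(\rho,R)\asymp\rho^{-a}\qquad\text{and}\qquad\kappa=\frac{2a}{1+2a}.$$

*Proof.* Write $z=(q,w)\in\mathbb R^2\times\mathbb C$, and consider the compact convex set

$$Z=\{(q,w):\ |w|+q_1^2\le q_2\le1\}.$$

Where $q_2>q_1^2$, define

$$\varphi=1-\frac{q_1^2}{q_2},\qquad\omega=q_2^{\,a},\qquad\mu=\omega\sqrt\varphi,\qquad F(q,w)=\Big(-\tfrac12|w|^2\nabla\mu,\ (\mu+i\omega)w\Big).$$

At the other points of $Z$ we have $w=0$, and we set $F=0$. Logarithmic differentiation gives $|\nabla\mu|\le2\mu/(q_2-q_1^2)$. Hence

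$$\tfrac12|w|^2|\nabla\mu|\le\mu|w|\quad\text{on }Z.\tag{15}$$

Since $\mu\le\omega\le1$, it follows that $F$ is continuous on $Z$.

*Monotonicity.* At an interior point of $Z$, the quadratic form of the Jacobian of $F$ in the direction $(h,v)$ is

$$-\tfrac12|w|^2\mu''+\mu|v|^2+\omega'\langle iw,v\rangle,$$

where primes denote derivatives in the direction $h$. It is nonnegative provided that $(\omega')^2\le-2\mu\mu''$. To verify this, put

$$\psi=\omega^2,\quad s=\frac{q_1}{\sqrt{q_2}},\quad X=\frac{h_2}{q_2},\quad Y=\frac{h_1-q_1X}{\sqrt{q_2}},\quad U=2sY+(s^2+2a\varphi)X.$$

Then $\varphi'=-2sY-s^2X$, $\varphi''=-2Y^2$, $\psi'=2a\psi X$ and $\psi''\le0$. Since $\mu=\sqrt{\varphi\psi}$ and $\varphi\le1$,

$$-2\mu\mu''=\frac{\varphi\psi}2\Big(\frac{\varphi'}\varphi-\frac{\psi'}\psi\Big)^2-\psi\varphi''-\varphi\psi''\ \ge\ \psi\Big(\frac{U^2}2+2Y^2\Big).$$

From $s^2+\varphi=1$ we get $s^2+2a\varphi\ge2a$, and so $2a|X|\le|U|+2|Y|$. The right side above is therefore at least $\psi a^2X^2=(\omega')^2$.

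Thus $F$ is monotone on the interior of $Z$ and, by continuity, on $Z$. The sum of a continuous monotone map on a closed convex set and the normal cone operator of that set is maximal monotone [22, Example 12.48]. We take $T=F+N_Z$, which is semialgebraic.

*The error bound.* If $w\ne0$, the last component of any element of $T(q,w)$ has the form

$$(\mu+\lambda+i\omega)w,\qquad\lambda\ge0.\tag{16}$$

Its modulus is at least $\omega|w|\ge|w|^{1+a}$. Hence $\Omega^*=Z\cap\{w=0\}$, and $d_M(q,w)=|w|$ on $Z$. At $q=(0,|w|)$, (15) gives $|F|\le3|w|^{1+a}$. Thus $E\asymp\rho^{-a}$.

*The exponent.* Put $\bar\kappa=2a/(1+2a)$. For $0<\rho<1$, choose $q$ with $q_2=\rho^{1/(1+2a)}$ and $q_2-q_1^2=\rho$. Then $\mu=\omega^2=\rho^{\bar\kappa}$. The circle $\zeta(t)=(q,\rho e^{-i\omega t})$ lies in $Z$ and has size $\rho$. It satisfies $|\dot\zeta|=\omega\rho$ and, by (15), $|F(\zeta)+\dot\zeta|\le2\mu\rho$. By Remark 2.4(i) it is $\rho^{\bar\kappa}$-slow. Hence $\kappa\ge\bar\kappa$.

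Conversely, $\mu+\omega^2\ge|w|^{\bar\kappa}$ at every point of $Z$ with $w\ne0$. If $q_2\ge|w|^{1/(1+2a)}$, this follows from $\omega^2=q_2^{2a}$. Otherwise it follows from $\mu\ge|w|^{1/2}q_2^{\,a-1/2}$. By (16), the exact proximal point method thus satisfies

$$|w_{k-1}|^2\ge|w_k|^2\big(1+|w_k|^{\bar\kappa}\big),\qquad |w_1|\le1.$$

So $|w_k|=\mathcal O(k^{-1/\bar\kappa})$, uniformly over the starting points. Theorem 3.3 gives $\kappa\le\bar\kappa$. □

Taking $a=1/4$ gives the example announced in the introduction.

### 3.3 Dependence on the dimension

The rescaling of the tolerance in (13) has the right order.

**Proposition 3.5.** *For every $n\ge1$ and $\varepsilon>0$, there is a maximal monotone operator on $\mathbb R^{2n}$ with $\Omega^*=\{0\}$ such that, for $M=I$:*

*a) $\Theta(2/\sqrt n,R)\le20n/\varepsilon$ for every $R$;*

*b) from some unit vector, the proximal point method needs more than $(n\varepsilon)^{-2}$ steps to come within distance $1/2$ of the solution.*

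Letting $\varepsilon\downarrow0$, we see that the divisor $34\sqrt\nu$ in (13) cannot be replaced by $o(\sqrt\nu)$, even if the bound is multiplied by an arbitrary function of $\nu$.

*Proof.* Identify $\mathbb R^{2n}$ with $\mathbb C^n$. Let $W=\operatorname{diag}(i\varepsilon,2i\varepsilon,\dots,ni\varepsilon)$, and let $Z$ be the set of vectors whose coordinates have modulus at most $n^{-1/2}$. Take $T=W+N_Z$. In each coordinate, $W$ acts tangentially and the normal cone is radial, so $\Omega^*=\{0\}$.

From $z_0=n^{-1/2}(1,\dots,1)$, the iterates are $z_k=(I+W)^{-k}z_0$. They satisfy $|z_k|^2\ge(1+n^2\varepsilon^2)^{-k}$, which proves b).

Let $\zeta$ be $\delta$-slow of size $d$. It lies in $Z$. Otherwise (12) would fail at the projection $z$ of $\zeta(t)$ onto $Z$, with $u=Wz+\lambda(\zeta(t)-z)$ and $\lambda$ large. Since $W$ is skew and $Z$ lies in the unit ball, (12) gives

$$\langle W\zeta+\dot\zeta,z\rangle\ge\langle\dot\zeta,\zeta\rangle-5\delta\qquad\forall z\in Z.$$

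The set $Z$ contains the ball of radius $n^{-1/2}$ about the origin. Minimizing over that ball and averaging in $t$, we find that the mean of $|W\zeta+\dot\zeta|$ is at most $5\sqrt n\,\delta$.

Write $\zeta=c_0+c_+e^{i\omega t}+c_-e^{-i\omega t}$ with $\omega>0$. Then $Wc_0$ and $(W\pm i\omega I)c_\pm$ have norm at most $5\sqrt n\,\delta$. At most one index $j$ satisfies $|j\varepsilon-\omega|<\varepsilon/2$, and that coordinate of $\zeta$ has modulus at most $n^{-1/2}$. The other coordinates together have norm at most $20\sqrt n\,\delta/\varepsilon$. So $d\ge2/\sqrt n$ implies $\delta\ge\varepsilon/(20n)$, which proves a). □

## 4 Conclusions

Up to the factors in (14), the inexact proximal $\mathcal G$-ADMM is slow on a given problem exactly when the Lagrangian system admits a slow ellipse. Error bounds test only the ellipses that reduce to points, which explains the quadratic gap in (3). The same criterion applies to all iterations of the form (8).

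The results concern the distance to the solution set, in the worst case over a ball of starting points. They do not describe an individual trajectory, and they do not characterize the number of iterations needed for a small residual. The absolute constants are too large for numerical prediction, and we do not know whether the factor $\nu^{3/2}$ is optimal. We also do not know whether the phenomenon of Theorem 3.4 occurs for a semialgebraic operator of the special form (2).

## A Proof of Proposition 2.2

Put $w_k=\gamma_k+\beta By_k$. From (6) and the optimality condition in step 2,

$$w_k=w_{k-1}-\alpha\beta r_k,\qquad B^*\gamma_k-H(y_k-y_{k-1})\in\partial g(y_k)\qquad(k\ge1).\tag{17}$$

**Proof of a).** The expression $\gamma+\beta By$ equals $w_k$ at $z_k$, and it equals $w_{k-1}-\beta r_k$ at $\tilde z_k$. Hence, for $k\ge2$,

$$M(z_{k-1}-z_k)=\big(v_k,\ H(y_{k-2}-y_{k-1})+\beta B^*r_k,\ r_k\big).\tag{18}$$

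This vector belongs to $T(\tilde z_k)$, by (5) and the inclusion in (17) at index $k-1$. Moreover,

$$\begin{aligned}|\tilde z_k-z_{k-1}|^2&=\tfrac1\beta\|\tilde x_k-x_{k-1}\|^2+\|y_{k-1}-y_{k-2}\|_H^2+\tfrac\beta\alpha\|r_k\|^2,\\ |\tilde z_k-z_k|^2&=\tfrac1\beta\|\tilde x_k-x_k\|^2+(1-\alpha)^2\tfrac\beta\alpha\|r_k\|^2\\&\le\tfrac{\tau_2}\beta\|\tilde x_k-x_{k-1}\|^2+\big(\alpha\tau_1+(1-\alpha)^2\big)\tfrac\beta\alpha\|r_k\|^2.\end{aligned}\tag{19}$$

Since $\alpha\tau_1+(1-\alpha)^2=1-\alpha(2-\alpha-\tau_1)<1$, this proves (8). □

**Proof of b).** Translate the variables by $z^*=(x^*,y^*,\gamma^*)$, and subtract $\langle A^*\gamma^*,\cdot\rangle$ from $f$ and $\langle B^*\gamma^*,\cdot\rangle$ from $g$. The algorithm keeps its form. We may thus assume that $z^*=0$, $b=0$, $0\in\partial f(0)$ and $0\in\partial g(0)$.

By (17) and the monotonicity of $\partial g$, we have $2\langle\gamma_k,By_k\rangle\ge\|y_k\|_H^2-\|y_{k-1}\|_H^2$. Therefore

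$$\|\gamma_k\|^2+\beta^2\|By_k\|^2+\beta\|y_k\|_H^2\le\|w_k\|^2+\beta\|y_{k-1}\|_H^2.$$

Together with Assumption 1, this gives the first inequality.

It suffices to prove the second inequality for $k=0$, since the algorithm can be restarted at $\xi_k$. The relations (18) and (19) remain valid for $k=1$ if we put $y_{-1}=y_0$ and use $\xi_0$ in place of $z_0$. By the monotonicity of $\partial f$, we have $\langle v_1,\tilde x_1\rangle\ge-\langle\tilde\gamma_1,r_1-By_0\rangle$. Hence

$$\langle M(\xi_0-z_1),\tilde z_1\rangle=\langle v_1,\tilde x_1\rangle+\beta\langle r_1,By_0\rangle+\langle r_1,\tilde\gamma_1\rangle\ge\langle\gamma_0,By_0\rangle.$$

Now (9) and (19) give $|z_1|^2\le|\xi_0|^2-2\langle\gamma_0,By_0\rangle\le C_0^2\|\xi_0\|^2$. □

**Proof of c).** Given $z_0=(x,y,\gamma)$, put $x_0=x$, $y_{-1}=y$ and $w_0=\gamma+\beta By$. Let $y_0$ minimize the strongly convex function

$$g(\cdot)-\langle w_0,B\,\cdot\rangle+\tfrac\beta2\|B\cdot\|^2+\tfrac12\|\cdot-y_{-1}\|_H^2,$$

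and put $\gamma_0=w_0-\beta By_0$. The formula for $z_k$ and the inclusion in (17) then hold for $k=0$. So the proof of a) applies to $k=1$, and the proof of the first inequality in b) applies to $k=0$. □

## B Proof of Proposition 2.5

We first show that a sequence whose inner products almost do not decrease under time shifts has a large Fourier coefficient. This is the step that uses finite dimension.

**Lemma B.1.** *Let $z_1,\dots,z_{2L}$ satisfy $1/2\le|z_k|^2\le1$, and put $\Gamma_{jk}=\langle Mz_j,z_k\rangle$. Suppose that*

$$\Gamma_{j+l,k+l}\ge\Gamma_{jk}-\frac1{16\nu}$$

*whenever $l\ge0$ and all indices lie in $\{1,\dots,2L\}$. Let $I_1=\{1,\dots,L\}$ and $I_2=\{L+1,\dots,2L\}$. Then there are $I\in\{I_1,I_2\}$ and $\omega\in[-\pi,\pi]$ such that*

$$\Big|\frac1L\sum_{k\in I}z_ke^{-ik\omega}\Big|\ge\frac1{6\sqrt\nu}.$$

*Proof.* For $1\le l<2L$, let $J_l=\{j\in I_1:j+l\in I_2\}$, and let $n_l$ be its cardinality. Then $\sum_ln_l^2=(2L^3+L)/3$.

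The matrix $(\Gamma_{jk})_{j,k\in J_l}$ is positive semidefinite, has rank at most $\nu$ and has trace at least $n_l/2$. So the sum of its entries is nonnegative, and the sum of their squares is at least $n_l^2/(4\nu)$. Since $0\le1+\Gamma_{jk}\le2$, the hypothesis gives

$$\sum_{j,k\in J_l}(1+\Gamma_{jk})(1+\Gamma_{j+l,k+l})\ge\sum_{j,k\in J_l}\Big[(1+\Gamma_{jk})^2-\frac1{8\nu}\Big]\ge n_l^2\Big(1+\frac1{8\nu}\Big).$$

Summing over $l$, we obtain

$$\sum\big(\Gamma_{jk}+\Gamma_{j'k'}+\Gamma_{jk}\Gamma_{j'k'}\big)\ge\frac{L^3}{12\nu},\tag{20}$$

where the sum is over all $j,k\in I_1$ and $j',k'\in I_2$ with $j-k=j'-k'$.

Define

$$\Psi_0(\omega)=\Big|\sum_{k\in I_1}e^{-ik\omega}\Big|^2,\qquad \Psi_r(\omega)=\Big|\sum_{k\in I_r}z_ke^{-ik\omega}\Big|^2\quad(r=1,2).$$

By the orthogonality of the exponentials, the left side of (20) is the mean over $[-\pi,\pi]$ of $\Psi_1\Psi_0+\Psi_2\Psi_0+\Psi_1\Psi_2$. Each of $\Psi_0,\Psi_1,\Psi_2$ has mean at most $L$. Hence

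$$\frac{L^3}{12\nu}\le3L\max_\omega\max\{\Psi_1(\omega),\Psi_2(\omega)\},$$

which is the assertion. □

**Proof of Proposition 2.5.** We divide the proof into five steps.

*Step 1: normalization.* The hypothesis is a strict inequality, and $|z_0-z^\circ|\le R$. So there is $z^*\in\Omega^*$ such that $D=|z_0-z^*|$ satisfies

$$0<d_M(z_0)\le D\le R,\qquad d_M(z_{2L})^2\ge\big(1-(1-\sigma)\eta\big)D^2.$$

In particular, $z^*\in\mathbb B_{2R}$. Replacing $T$ by $z\mapsto T(z^*+Dz)/D$ preserves runs and $\delta$-slow ellipses. We may therefore assume that $z^*=0$ and $D=1\le R$. By (10), for $0\le k\le2L$,

$$1-\eta\le d_M(z_k)^2\le|z_k|^2\le1,\qquad\sum_{j=1}^{2L}s_j^2\le\eta,\qquad\sum_{j=1}^{2L}\langle u_j,\tilde z_j\rangle\le\frac\eta2,\tag{21}$$

and the terms of the last sum are nonnegative.

*Step 2: choice of the frequency.* Apply (9) to the differences between steps $j$ and $k$. By the monotonicity of $T$,

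$$|z_j-z_k|^2\le|z_{j-1}-z_{k-1}|^2+2s_j^2+2s_k^2.$$

Hence $|z_{j+l}-z_{k+l}|^2\le|z_j-z_k|^2+4\eta$. With (21), this gives $\Gamma_{j+l,k+l}\ge\Gamma_{jk}-3\eta$. Lemma B.1 now provides $I$ and $\omega$ such that

$$c:=\frac1L\sum_{k\in I}z_ke^{-ik\omega}\qquad\text{satisfies}\qquad|c|\ge\frac1{6\sqrt\nu}\ge11\sqrt\eta.$$

The sum $\sum_{k\in I}(z_{k-1}-z_k)e^{-ik\omega}$ has seminorm at most $2\sqrt{\eta L}$. It differs from $(e^{-i\omega}-1)Lc$ by two boundary terms, each of seminorm at most one. Since $\eta L\ge1$ and $|e^{-i\omega}-1|\ge2|\omega|/\pi$, we get $|\omega|\,|c|\le2\pi\sqrt{\eta/L}$. Therefore

$$\omega^2\le1/L.\tag{22}$$

*Step 3: the ellipse and its size.* Put $\lambda_k(t)=[1+\cos\omega(t-k)]/(2L)$, and define

$$\zeta(t)=\sum_{k\in I}\lambda_k(t)\tilde z_k,\qquad\zeta_0(t)=\sum_{k\in I}\lambda_k(t)z_k,\qquad\bar u(t)=\sum_{k\in I}\lambda_k(t)u_k.$$

These are ellipses of frequency $\omega$. The weights lie in $[0,1/L]$. We give the remaining weight $1-\sum_{k\in I}\lambda_k(t)$ to the pair $(0,0)$ in the graph of $T$, so that the three sums become convex combinations. By (21),

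$$|\zeta(t)-\zeta_0(t)|\le\sqrt{\eta/L}.\tag{23}$$

Hence $\zeta_0$ lies in $\mathbb B_{2R}$, and $\zeta$ lies in $\mathbb B_{3R}$.

Below, means are taken over a period in $t$. If $\omega=0$, all the functions involved are constant. We have $\zeta_0(t)=\frac1{2L}\sum_{k\in I}z_k+\frac12\operatorname{Re}(ce^{i\omega t})$, so the mean of $|\zeta_0|^2$ is at least $|c|^2/8$. Thus

$$\ell:=\max_t|\zeta_0(t)|\ge\frac1{17\sqrt\nu}\ge4\sqrt\eta.$$

Let $z'\in\Omega^*$. By (21), the inequality $|z-z'|^2\ge|z|^2-\eta$ holds at each $z=z_k$ with $k\in I$. It also holds at $z=0$. After cancelling $|z|^2$ it is affine in $z$, so it holds at $z=\zeta_0(t)$. Consequently, $d_M(\zeta_0(t))\ge|\zeta_0(t)|-\sqrt\eta$. Choose $t_0$ with $|\zeta_0(t_0)|=\ell$. By (23),

$$d:=d_M(\zeta(t_0))\ge\ell-2\sqrt\eta\ge\frac\ell2\ge\frac1{34\sqrt\nu},\qquad\max_t|\zeta(t)|\le3d.\tag{24}$$

*Step 4: speed and residual.* Every ellipse $\phi$ of frequency $\omega$ satisfies $\max|\dot\phi|\le|\omega|\max|\phi|$. Indeed, for $\omega\ne0$,

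$$\dot\phi(t)=\frac\omega2\Big[\phi\Big(t+\frac\pi{2\omega}\Big)-\phi\Big(t-\frac\pi{2\omega}\Big)\Big].$$

Using (22)–(24) and $|\zeta_0|\le1$, we obtain

$$|\dot\zeta|^2\le\frac{9d^2}L,\qquad|\ddot\zeta_0|\le\frac1L,\qquad|\dot\zeta-\dot\zeta_0|\le\frac1L.\tag{25}$$

Since $\lambda_{k+1}(t)=\lambda_k(t-1)$, the sum $\sum_{k\in I}\lambda_k(t)(z_{k-1}-z_k)$ differs from $\zeta_0(t-1)-\zeta_0(t)$ by two boundary terms, each of seminorm at most $1/L$. By Taylor's formula and (25),

$$\bar u(t)=M\big(r(t)-\dot\zeta(t)\big)\qquad\text{with }|r(t)|\le4/L.\tag{26}$$

*Step 5: the inequality* (12). Let $u\in T(z)$. Average the inequalities $\langle u-u_k,z-\tilde z_k\rangle\ge0$ and $\langle u,z\rangle\ge0$ with the weights of Step 3. This gives

$$\langle u-\bar u(t),z-\zeta(t)\rangle\ge-\varepsilon(t),\qquad\varepsilon(t):=\sum_{k\in I}\lambda_k(t)\langle u_k,\tilde z_k\rangle-\langle\bar u(t),\zeta(t)\rangle.\tag{27}$$

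If the pair $(0,0)$ is included among the indices, with its weight, then

$$\varepsilon(t)=\frac12\sum_{j,k}\lambda_j(t)\lambda_k(t)\langle u_j-u_k,\tilde z_j-\tilde z_k\rangle\ge0.$$

The function $\langle M\dot\zeta,\zeta\rangle$ has mean zero. By (21), (24) and (26), the mean of $\varepsilon$ is therefore at most

$$\frac\eta{2L}+\frac{12d}L\le\frac{13d}L.$$

Moreover, $\varepsilon$ is a trigonometric polynomial of degree at most two in $\omega t$. As it is nonnegative, each of its at most five Fourier coefficients is bounded in modulus by its mean. Hence $\varepsilon(t)\le65d/L$ for all $t$. Combining this with (26) and (27), we find

$$\langle u+M\dot\zeta(t),z-\zeta(t)\rangle\ge-\frac{65d}L-\frac4L|z-\zeta(t)|\ge-\frac{67}{Ld}\big(d^2+|z-\zeta(t)|^2\big).$$

By (24), $67/d\le2300\sqrt\nu$. Together with (25), this shows that $t\mapsto\zeta(t+t_0)$ is a $(2300\sqrt\nu/L)$-slow ellipse of size $d$. After undoing the normalization, its size is at least $D/(34\sqrt\nu)\ge d_M(z_0)/(34\sqrt\nu)$. □
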